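# A Tight Depth Hierarchy for Reservoir Neural Networks on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep Tree Echo State Networks stack stable recursive layers, and they have been observed to outperform a single layer of the same size. We determine what each added layer is worth on a basic task, the evaluation of a balanced NOR formula on $n$ inputs. For $L$ layers of arbitrary width, with recursive matrices of row-sum norm at most 1, the least possible magnitude of the inter-layer and readout weights is $\exp(\Theta(n^{1/(2L)}))$, uniformly in $n$ and $L$. Any two consecutive depths are therefore separated by a super-polynomial gap that no width can close. For completely untrained Gaussian reservoirs, we prove that keeping different trees at constant distance takes a number of layers proportional to their height. This depth is necessary however large the width, and it is sufficient at logarithmic width.

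*Keywords:* Reservoir Computing, Deep Echo State Networks, Recursive Neural Networks, Depth Separation, Formula Evaluation

## 1. Introduction

Recursive neural networks encode a tree by applying one state transition at every node, from the leaves to the root. In a Tree Echo State Network this transition is stable and untrained [10]. Gallicchio and Micheli [11] stacked such layers to obtain the Deep Tree Echo State Network (DeepTESN). They gave conditions for its stability and showed that layering lowers the cost of computing the states. They also found that ten narrow layers predict better than one wide layer. They left the approximation capabilities of the model as an open direction.

This paper addresses the question behind their experiments: *what can a stack of stable recursive layers do on trees that fewer layers cannot?* Three lines of earlier work bear on it.

The first concerns *depth separations*, which are classical for circuits and feed-forward networks [13, 17]. The role of depth in recurrent networks on sequences is studied in [14, 15], and a hierarchy between $L$ and $L+4$ layers is known for state space models of limited state size and precision [18]. Approximation bounds for random reservoirs, such as [12], concern sequences and do not compare depths. We know of no earlier depth separation for stable networks on trees.

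The second concerns the *separation of structures* by networks that sum over neighbors. Generic analytic networks distinguish everything that the Weisfeiler–Lehman test distinguishes [3, 5], with no guarantee on the distances. Specially designed hashing networks do so with few bits [1]. Closest to our lower bounds, Davidson and Dym [7] built trees, with real labels differing by a small $\epsilon$, on which smooth message passing repeatedly squares the difference. We use the same second-order cancellation. Here, however, the labels are discrete, each layer runs through the whole tree, and later layers can amplify what earlier ones have shrunk.

The third concerns *random deep networks*, which expand small differences when their weights are large enough [16]. This chaotic phase has been analyzed for infinitely wide graph networks in [8].

Our main result gives matching upper and lower bounds at every depth. Call *gain* the size of the inter-layer and readout weights. Its logarithm measures how many binary digits of a state the next stage relies on. To evaluate a balanced NOR formula on $n$ inputs with $L$ stable layers, of any width, the logarithm of the gain must be of order $n^{1/(2L)}$, and this order is attained.

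The upper bound rests on an identity: certain Taylor coefficients of a single recursive tanh unit count the closed walks in the input tree. This lets a reservoir use the spectral description of formula values that underlies the quantum algorithms of [9, 2]. We then turn to completely untrained stacks. There a number of layers proportional to the height is necessary and sufficient for separating trees by a constant margin.

Section 2 fixes the model and the task. Section 3 presents the depth hierarchy, Section 4 treats untrained reservoirs, and Section 5 concludes. The proofs are in the appendices.

## 2. Deep Tree Echo State Networks

We consider finite rooted trees in which each node $v$ has at most $k$ unordered children and a one-hot label $\mathbf u(v)$. Unless stated otherwise, $k\ge2$. A DeepTESN [11] with $L$ layers, each of at most $N$ units, computes

$$
\mathbf x^{(l)}(v)=\tanh\Big(\mathbf W^{(l)}\mathbf x^{(l-1)}(v)+\mathbf b^{(l)}+\hat{\mathbf W}^{(l)}\sum_{c\in ch(v)}\mathbf x^{(l)}(c)\Big),\qquad l=1,\dots,L, \tag{1}
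$$

where $\mathbf x^{(0)}=\mathbf u$. For a tree $\mathbf t$, the *root state* $\mathbf x^{(l)}(\mathbf t)$ is the state of its root, and the *pooled state* is the sum of the states of all its nodes. A readout is a real function of the root states of all layers or, as in [11], of their pooled states.

For $1\le p\le\infty$, we write $\|\cdot\|_p$ for the vector norm and the induced matrix norm. The states of several layers are compared through the maximum over the layers.

Suppose that $k\|\hat{\mathbf W}^{(l)}\|_p\le\sigma<1$ for all $l$, and alter the states at depth $d$. The largest resulting change $\Delta_i^l$ at depth $i<d$ in layer $l$ satisfies $\Delta^l_i\le\sigma\Delta^l_{i+1}+\|\mathbf W^{(l)}\|_p\Delta^{l-1}_i$. The effect on the root therefore decays exponentially in $d$, whatever the inter-layer weights. Our positive results use networks that are stable in this sense. Our lower bounds assume only $\|\hat{\mathbf W}^{(l)}\|_p\le1$.

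**Definition 1 (Gain).** *A network has gain $\Omega\ge2$ in the $p$-norm if $\|\mathbf W^{(l)}\|_p\le\Omega$ for all $l\ge2$ and its readout is $\Omega$-Lipschitz. The matrix $\mathbf W^{(1)}$ and the biases are unrestricted.*

**Definition 2 (Formula Evaluation).** *A NOR formula of height $h$ is a perfect binary tree whose $n=2^h$ leaves are labeled 0 or 1 and whose inner nodes carry a third label. The value of a leaf is its label. An inner node has value 1 if both children have value 0, and value 0 otherwise. A network evaluates these formulas if its output is at least $1$ when the root has value 1 and at most $-1$ when the root has value 0.*

Up to complementing bits, this is the NAND tree problem, or the evaluation of a two-player game tree.

One pair of formulas drives all the lower bounds. Write $(X,Y)$ for a gate with sub-trees $X$ and $Y$. Let $A_0$ and $B_0$ be formulas of height $h\bmod 2$ with values 1 and 0, and define

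$$
\begin{gathered}
P_j=(A_j,A_j),\qquad Q_j=(A_j,B_j),\qquad R_j=(B_j,B_j),\\
A_{j+1}=(Q_j,Q_j),\qquad B_{j+1}=(P_j,R_j).
\end{gathered}\tag{2}
$$

By induction, $A_j$ has value 1 and $B_j$ has value 0. With $J=\lfloor h/2\rfloor$, both $A_J$ and $B_J$ have height $h$.

## 3. Depth Hierarchy

In this section $c$ and $C$ denote positive absolute constants. The first theorem holds for all weights, trained or not.

**Theorem 1 (Necessary Gain).** *Let a DeepTESN with $L$ layers satisfy $\|\hat{\mathbf W}^{(l)}\|_p\le1$ for all $l$ and have gain $\Omega$ in the $p$-norm. If it evaluates the NOR formulas on $n$ inputs, from root or pooled states, then*

$$
\log_2\Omega\ \ge\ c\,N^{-10/p}\,n^{1/(2L)}. \tag{3}
$$

*For $p=\infty$, the bound does not depend on the width.*

Appendix A contains the proof.

**Theorem 2 (Sufficient Gain).** *For all $h,L\ge1$ there is a DeepTESN with $L$ layers, at most $Cn^{1/L}$ units per layer and an affine readout of the root state that evaluates the NOR formulas on $n=2^h$ inputs. It satisfies $\|\hat{\mathbf W}^{(l)}\|_p\le1/8$ for all $l$ and $p$, and its gain in the $\infty$-norm satisfies*

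$$
\log_2\Omega\ \le\ C\,n^{1/(2L)}. \tag{4}
$$

Appendix B contains the proof. Together, the two theorems give the main result.

**Corollary 1 (Depth Hierarchy).** *Let $\Omega_L(n)$ be the infimum of the $\infty$-norm gains of all $L$-layer networks, of any width and with $\|\hat{\mathbf W}^{(l)}\|_\infty\le1$, that evaluate the NOR formulas on $n$ inputs. Then, for all $n=2^h\ge 2$ and $L\ge1$,*

$$
c\,n^{1/(2L)}\ \le\ \log_2\Omega_L(n)\ \le\ C\,n^{1/(2L)}.
$$

One layer thus needs about $\sqrt n$ binary digits, two layers need $n^{1/4}$, and three need $n^{1/6}$. For fixed $L$, the gain $\Omega_L(n)$ outgrows every power of $\Omega_{L+1}(n)$. Bounded gain is possible exactly when $L$ is at least of order $\log n$. Raising the recursive norms from $1/8$ to $1$, which is well past the contraction threshold $1/2$, does not change these orders.

**Remark 1.** *The recursive part in Theorem 2 needs no training. Apart from a short delay line, it consists of uncoupled blocks of three units, each specified by two numbers. These numbers can lie on a fixed grid. They can also be drawn independently and uniformly, in which case $O(n^{2/L}\log(nL/\delta))$ blocks per layer suffice with probability $1-\delta$ (Appendix B). Only one scalar linear readout per layer is fitted to the task.*

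**Remark 2.** *Sequences ($k=1$) never need a number of digits exponential in the height. For labels $a=1,2,\dots$ from a finite alphabet, the maps $x\mapsto\tanh(a+x/4)$ on $[-1,1]$ have slopes bounded below and disjoint images that avoid 0. One unit therefore keeps all strings of length at most $h$ at mutual distance $2^{-O(h)}$. A Lipschitz readout with $\log_2\Omega=O(h)$ then solves every classification task. On binary trees, a single layer needs order $2^{h/2}$.*

**Remark 3.** *For $p=2$, some dependence on $N$ in (3) is unavoidable. Code bits by $\pm1$, and let $\bar x$ be the mean of a group of $K$ identical units. A group of $K/256$ units computing $\tanh(-4(1+\sum_c\bar x(c)))$ is a NOR gate, and its recursive block has 2-norm $1/4$. A chain of $h$ such groups evaluates the formula with $O(n^8)$ units and bounded gain. Theorem 3 shows that Gaussian matrices cannot use width in this way.*

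The hierarchy also shows what the sufficient stability condition of [11] gives up. That condition is $\sigma_T=k\max_l\lambda_l<1$, where

$$
\lambda_l=\sum_{i\le l}\|\hat{\mathbf W}^{(i)}\|_2\prod_{i<j\le l}\|\mathbf W^{(j)}\|_2 .
$$

**Proposition 1.** *If $\sigma_T<1$ and the network evaluates the NOR formulas on $n$ inputs with gain $\Omega$ in the 2-norm, then $\log_2\Omega\ge c\sqrt n/(L\sqrt N)$.*

This is proved at the end of Appendix A. Under $\sigma_T<1$, the exponent of $n$ in the lower bound stays at $1/2$ for every depth. The benefit of layering requires amplification between the layers. This agrees with the large inter-layer scalings, from 3.88 to 4.86, that model selection chose in [11].

## 4. Untrained Reservoirs

From now on all layers have $N$ units, and distances are measured in the root-mean-square norm $|\mathbf x|=\|\mathbf x\|_2/\sqrt N$. Dense random matrices have large row sums, so the width-free case of Theorem 1 does not cover them. The next theorem does.

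**Theorem 3 (Collapse at Every Width).** *Let $h\ge2$, $\Omega\ge2$, $0<\delta<1$ and $0<g\le1/2$. Let each $\hat{\mathbf W}^{(l)}$ have independent $\mathcal N(0,g^2/N)$ entries and be independent of $\mathbf W^{(l)}$, $\mathbf b^{(l)}$ and the lower layers, taken together. Put $\Lambda=\log(2hL/\delta)$ and*

$$
r=\frac h2-\min\big\{(L-1)\log_2\log_2\Omega+CL\Lambda,\ \ CL\log\Omega+C\Lambda\big\},
$$

*where $C$ is an absolute constant, and assume $r\ge0$. With probability at least $1-\delta$ the following holds. If $\|\hat{\mathbf W}^{(l)}\|_2\le1$ for all $l$ and $\|\mathbf W^{(l)}\|_2\le\Omega$ for all $l\ge2$, then in every layer the root states of $A_J$ and $B_J$ are within distance $3\cdot2^{-2^r}$, and so are their pooled states.*

Appendix C contains the proof. The width does not appear in the bound. For fixed $L$, the first term in the minimum reproduces the lower bound $n^{1/(2L)}$ up to a power of $\log n$. The second term is the relevant one when the gain is bounded.

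A *Gaussian DeepTESN* has independent centered Gaussian weights. Their variance is $\omega^2$ in $\mathbf W^{(1)}$, $\omega^2/N$ in the other $\mathbf W^{(l)}$, $\beta^2$ in the biases and $g^2/N$ in the recursive matrices. Put $\bar q=\omega^2+\beta^2+k^2g^2$ and let $Z$ be standard normal. We assume

$$
\beta>0,\qquad 0<g<\frac1{2k},\qquad \chi:=\omega^2\,\mathbb E\big[\tanh'(\sqrt{\bar q}\,Z)^2\big]>1. \tag{5}
$$

The second condition makes each layer a contraction with high probability. The third is a version of the chaos condition of [16]. It holds for all large $\omega$, because $\chi$ grows linearly in $\omega$.

**Theorem 4 (Separation by Depth).** *Under (5) there are $c,C>0$, depending only on $k,\omega,\beta,g$, with the following property. Let $\mathcal T$ be a family of $S$ isomorphism types of trees of height at most $h$, closed under taking sub-trees. Suppose that*

$$
L\ge C(h+1),\qquad N\ge C\log(2SL/\delta).
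$$

*Then, with probability at least $1-\delta$, every layer satisfies $k\|\hat{\mathbf W}^{(l)}\|_2<1$, and*

$$
|\mathbf x^{(L)}(\mathbf t)-\mathbf x^{(L)}(\mathbf s)|\ge c\qquad\text{for all distinct }\mathbf t,\mathbf s\in\mathcal T .
$$

*On the same event, every non-trivial integer combination of the last-layer root states of at most $2k+1$ distinct members of $\mathcal T$ has norm at least $c$.*

Appendix D contains the proof.

The trees $A_J$ and $B_J$ have $O(h)$ distinct sub-trees, and their pooled states differ by an integer combination of five root states. Both theorems therefore apply to the same model and the same pair. Fix $\delta$, let $h$ be large, and take any $N\ge C\log(hL/\delta)$. The norm conditions of Theorem 3 then hold with probability $1-\delta$, for $\Omega=3\omega$, by inequality (C.1) below. Except with probability $O(\delta)$:

- if $L\le ch$, the two trees are within distance $3\cdot2^{-n^{1/4}}$, however large $N$ is;
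- if $L\ge Ch$, they are at distance at least $c$, so a linear readout of bounded gain separates them.

An untrained stable stack with $O(\log n\,\log\log n)$ units in total thus achieves a separation that a shallow reservoir of the same kind cannot achieve with any number of units.

## 5. Conclusions

On trees, stability makes some differences between inputs shrink doubly exponentially with the height. A layer of gain $\Omega$ can delay this collapse by $2\log_2\log_2\Omega+O(1)$ levels and no more. Within that many levels, up to an additive constant, it can evaluate every NOR formula. This gives the law $\log\Omega=\Theta(n^{1/(2L)})$ and a strict hierarchy at all depths. Random initialization with a large enough inter-layer scaling also obtains a benefit of depth that width cannot supply.

The results have limits. They use the smoothness of tanh and the sum over unordered children, and the constants are not optimized. The bounds match for the row-sum norm, while the exact trade-off between width and gain for the 2-norm remains open. Theorem 4 concerns Gaussian weights, and it gives separation of states, not generalization to unseen formulas. A natural next step is to determine the analogue of the exponent $1/2$ for an arbitrary tree automaton.

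## Appendix A. Proof of Theorem 1

We first derive a recursion for the distances between the trees in (2). We then show that the layers collapse one after another. Write $\|\cdot\|=\|\cdot\|_p$, and for $l\ge1$ put

$$
\begin{aligned}
d^l_j&=\|\mathbf x^{(l)}(A_j)-\mathbf x^{(l)}(B_j)\|,\\
e^l_j&=\max\big\{\|\mathbf x^{(l)}(P_j)-\mathbf x^{(l)}(Q_j)\|,\ \|\mathbf x^{(l)}(R_j)-\mathbf x^{(l)}(Q_j)\|\big\},\\
f^l_j&=\|\mathbf x^{(l)}(P_j)-2\mathbf x^{(l)}(Q_j)+\mathbf x^{(l)}(R_j)\|.
\end{aligned}
$$

All gates have the same label, so we set $e^0_j=d^0_{j+1}=0$.

**The recursion.** With $\kappa=0.93$, all real $a$ and $\xi$ satisfy

$$
|\tanh(a+\xi)-2\tanh a+\tanh(a-\xi)|\le\min\{\kappa|\xi|,\xi^2\}. \tag{A.1}
$$

Indeed, $|\tanh''|\le0.8$ gives the bound $0.8\xi^2$, which suffices for $|\xi|\le1$. For $|\xi|\ge1$, the expression is a difference of two numbers in $[0,2\tanh(|\xi|/2)]$. By concavity, $2\tanh(|\xi|/2)\le2\tanh(1/2)|\xi|\le\kappa|\xi|$.

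Let $\boldsymbol\xi=\hat{\mathbf W}^{(l)}(\mathbf x^{(l)}(A_j)-\mathbf x^{(l)}(B_j))$, so that $\|\boldsymbol\xi\|\le d^l_j$. Let $\Gamma>0$ be such that the entrywise square satisfies

$$
\|\boldsymbol\xi\circ\boldsymbol\xi\|\le\Gamma\,(d^l_j)^2\qquad\text{for all }l\text{ and all }j<J. \tag{A.2}
$$

The value $\Gamma=1$ is always admissible. We keep $\Gamma$ general for use in Appendix C.

If $\mathbf a$ is the pre-activation at $Q_j$, those at $P_j$ and $R_j$ are within $\Omega e^{l-1}_j$ of $\mathbf a+\boldsymbol\xi$ and $\mathbf a-\boldsymbol\xi$, respectively. From (1), (2) and (A.1),

$$
e^l_j\le d^l_j+\Omega e^{l-1}_j,\qquad
f^l_j\le\min\{\kappa d^l_j,\Gamma(d^l_j)^2\}+2\Omega e^{l-1}_j,\qquad
d^l_{j+1}\le f^l_j+\Omega d^{l-1}_{j+1}.
$$

Put $D^l_j=\Gamma d^l_j$, $E^l_j=\Gamma\max\{e^l_j,d^l_{j+1}\}$ and $U=2\Gamma N^{1/p}$. Then $E^0_j=0$ and $D^l_j\le U$, and for $j<J$,

$$
D^l_{j+1}\le\min\{\kappa D^l_j,(D^l_j)^2\}+3\Omega E^{l-1}_j,\qquad
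E^l_j\le D^l_j+3\Omega E^{l-1}_j. \tag{A.3}
$$

**The collapse.** Let $\tau(i)=2^{-2^i}$, and let $T_0\ge0$ be the least integer with $\kappa^{T_0}U\le1/8$. Put

$$
T_1=\lceil\log_2\log_2\Omega\rceil+4,\qquad J_l=T_0+(l-1)(T_0+T_1).
$$

We show by induction on $l$ that

$$
E^l_j\le\tau(j-J_l)\qquad\text{for }J_l\le j<J. \tag{A.4}
$$

For $l=1$, the forcing term $3\Omega E^{l-1}_j$ is zero. For $l>1$, $i\ge0$ and $j\ge J_{l-1}+T_1+i$, the induction hypothesis gives

$$
3\Omega E^{l-1}_j\le3\Omega\cdot\Omega^{-16\cdot2^i}\le2^{-13\cdot2^i}. \tag{A.5}
$$

In both cases the forcing is at most $2^{-13}$ during the $T_0$ steps before $J_l$. The linear bound in (A.3) yields

$$
D^l_{J_l}\le\kappa^{T_0}U+\frac{2^{-13}}{1-\kappa}\le\frac14=\frac{\tau(0)}2. \tag{A.6}
$$

If $D^l_{J_l+i}\le\tau(i)/2$, then the quadratic bound in (A.3) and (A.5) give

$$
D^l_{J_l+i+1}\le\frac{\tau(i+1)}4+2^{-13\cdot2^i}\le\frac{\tau(i+1)}2,\qquad
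E^l_{J_l+i}\le\frac{\tau(i)}2+2^{-13\cdot2^i}\le\tau(i).
$$

This proves (A.4).

**The readout.** Each of $A_J$ and $B_J$ consists of three top nodes, two copies of $A_{J-1}$ and two copies of $B_{J-1}$. In layer $l$, both their root states and their pooled states therefore differ by at most

$$
d^l_J+f^l_{J-1}\le3E^l_{J-1}/\Gamma. \tag{A.7}
$$

Take $\Gamma=1$. If $J-1\ge J_L+T_1=L(T_0+T_1)$, then (A.4) bounds (A.7) by $3\Omega^{-16}$ in every layer. The two outputs then differ by at most $3\Omega^{-15}<2$, so the network fails on one of the two formulas.

Hence $L(T_0+T_1)\ge J\ge(h-1)/2$. Since $\log_2(1/\kappa)>1/10$, we have $T_0\le(10/p)\log_2N+O(1)$. Therefore

$$
\log_2\log_2\Omega\ge\frac h{2L}-\frac{10}p\log_2N-O(1),
$$

which is (3). ■

**Proof of Proposition 1.** Here $p=2$ and $\lambda_l<1/2$. Put $\Delta_j=\max_ld^l_j$. Unrolling the layers shows that, in layer $l$, the pre-activations at $P_j$ and $R_j$ are within $\lambda_l\Delta_j$ of the one at $Q_j$. Thus $f^l_j\le\Delta_j$.

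The recursive term cancels in the second difference of these pre-activations. Taylor expansion at $Q_j$ therefore gives

$$
f^l_j\le\|\mathbf W^{(l)}\|f^{l-1}_j+\lambda_l^2\Delta_j^2,\qquad f^0_j=0 .
$$

Since $\lambda_i\prod_{i<i'\le l}\|\mathbf W^{(i')}\|\le\lambda_l$, it follows that $f^l_j\le L\Delta_j^2/4$. Also $d^l_{j+1}\le\lambda_l\max_if^i_j$.

Consequently $y_j=L\Delta_j/8$ satisfies $y_{j+1}\le\min\{y_j/2,y_j^2\}$ and $y_0\le L\sqrt N/4$. With $j_0=\lceil\log_2(L\sqrt N)\rceil$, we get $y_j\le4^{-2^{j-j_0}}$ for $j\ge j_0$.

If $J>j_0$, the two outputs differ by at most $16\Omega y_{J-1}$, so $\log_2\Omega+3\ge2^{J-j_0}$. If $J\le j_0$, this inequality is trivial. The claim follows. ■

## Appendix B. Proof of Theorem 2

Put $m=\lceil h/L\rceil$ and $M=2^{\lfloor m/2\rfloor+1}=O(n^{1/(2L)})$. Each layer will evaluate $m$ levels of the formula. We express the value through walk counts, find these counts in the response of a tanh unit, extract them linearly, and assemble the layers.

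**Step 1: walk counts determine the value.** The idea of this step comes from [9, 2]. We include a direct proof.

Take a formula of height between 1 and $m$, and delete its leaves of value 0. Let $\nu_j(v)$ be the number of closed walks of length $2j$ from $v$ in the remaining sub-tree of $v$. Put $F_v(z)=\sum_j\nu_j(v)z^j$, and $F_v=0$ for a deleted leaf. Cutting a walk at its returns to $v$ gives

$$
F_v(z)=\frac1{1-z\sum_cF_c(z)}\quad\text{at gates},\qquad F_v=\mathrm{value}(v)\quad\text{at leaves}. \tag{B.1}
$$

Let $\mu_v$ be the spectral measure at $v$ of the adjacency matrix of this sub-tree. It is supported in $[-3,3]$, and $\nu_j(v)=\int\lambda^{2j}d\mu_v$. For $y>0$, define

$$
G_v(y)=\int\frac{y}{y^2+\lambda^2}\,d\mu_v(\lambda)=\frac1yF_v(-y^{-2}).
$$

These functions are rational and non-negative, and (B.1) becomes $G_v=1/(y+\sum_cG_c)$.

At height $i$, value 1 implies $G_v\ge1/(a_iy)$ and value 0 implies $G_v\le b_iy$, where

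$$
a_0=1,\qquad b_0=0,\qquad a_i=1+2b_{i-1},\qquad b_i=a_{i-1}.
$$

Indeed, a gate of value 1 has two children of value 0. A gate of value 0 has a child $c$ of value 1, and $G_v\le1/G_c$. Solving the recursion gives $a_i=2^{\lfloor i/2\rfloor+1}-1$, so $a_i,b_i\le M$. Letting $y\to0$, we obtain

$$
\text{value 1}\ \Rightarrow\ \mu_v(\{0\})\ge\frac1M,\qquad\qquad
\text{value 0}\ \Rightarrow\ \int\frac{d\mu_v}{\lambda^2}\le M .
$$

Let $D=6M+1$, let $T_D$ be the Chebyshev polynomial of degree $D$, and put

$$
\Phi(\lambda)=\Big(\frac{3\,T_D(\lambda/3)}{D\lambda}\Big)^2=\sum_{j<D}\Phi_j\lambda^{2j}.
$$

Since $D$ is odd, $\Phi$ is a polynomial with $\Phi(0)=1$. On $[-3,3]$ it satisfies $0\le\Phi(\lambda)\le9/(D\lambda)^2$. The absolute values of the coefficients of $T_D$ sum to at most $3^D$, so $\sum_j|\Phi_j|\le9^D$. Integration against $\mu_v$ gives

$$
4M\sum_{j<D}\Phi_j\nu_j(v)-\frac52\quad
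\begin{cases}\ \ge3/2&\text{if }v\text{ has value 1},\\ \ \le-3/2&\text{if }v\text{ has value 0}.\end{cases} \tag{B.2}
$$

**Step 2: a tanh unit counts walks.** Consider a unit with bias $\operatorname{artanh}s$ and recursive weight $w$. Set $X_v=s\cdot\mathrm{value}(v)$ at leaves. At gates, set

$$
X_v(s,w)=\tanh\Big(\operatorname{artanh}s+w\sum_cX_c\Big)=\frac{s+Y}{1+sY},\qquad Y=\tanh\Big(w\sum_cX_c\Big). \tag{B.3}
$$

For complex $|s|,|w|\le1/4$, the function $X_v$ is holomorphic and $|X_v|\le1$. This follows by induction, because $|Y|\le\tan(1/2)<0.55$ and $(0.25+0.55)/(1-0.14)<1$.

Give the monomial $s^iw^j$ the weight $i-2j$. We claim that all monomials of $X_v$ have weight at most 1, and that the part of weight 1 is

$$
X_v^*=s\,F_v(-ws^2).
$$

This holds at the leaves. Suppose that it holds for the children of $v$. Then $Y$ has weights at most $-1$, and its part of weight $-1$ is $w\sum_cX_c^*$. Hence the series $1/(1+sY)$ has weights at most 0, and its part of weight 0 is $1/(1+sw\sum_cX^*_c)$. The part of $s+Y$ of weight 1 is $s$. Therefore

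$$
X_v^*=\frac{s}{1+ws^2\sum_cF_c(-ws^2)},
$$

and the claim follows from (B.1). In particular,

$$
\nu_j(v)=(-1)^j\,[s^{2j+1}w^j]\,X_v(s,w), \tag{B.4}
$$

where the brackets denote the Taylor coefficient.

**Step 3: linear extraction.** Let $\varrho=2^{-10}$, let $K>3D$, and consider the points $a\varrho/K$ for $a=1,\dots,K$. Their Lagrange polynomials $\ell_a$ satisfy

$$
\sum_a\max_{|s|=\varrho}|\ell_a(s)|\le\sum_a\frac{(2K)^{K-1}}{(a-1)!\,(K-a)!}=\frac{(4K)^{K-1}}{(K-1)!}\le11^K .
$$

Let $\Pi(s,w)$ be a polynomial of total degree less than $K$. By interpolation in each variable and Cauchy's estimate, $[s^iw^j]\Pi$ is a fixed linear combination of the values of $\Pi$ on the $K\times K$ grid. The absolute values of the weights sum to at most $\varrho^{-i-j}121^K$.

Take $\Pi$ to be the part of the Taylor series of $X_v$ of total degree less than $K$. On $[0,\varrho]^2$,

$$
|X_v-\Pi|\le\sum_{d\ge K}(d+1)(4\varrho)^d\le2(K+1)\,256^{-K}.
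$$

By (B.4), the expression in (B.2) is a fixed affine function of the grid values of $\Pi$. The absolute values of its weights sum to at most $A\cdot121^K$, where $A=4M\,9^D\varrho^{-3D}=2^{O(M)}$.

Apply this affine function to any numbers within $256^{-K}$ of the grid values of $X_v$. The result changes by at most $A(2K+3)2^{-K}$, which is at most $1/2$ for a suitable $K=O(M)$. We obtain an affine function, with absolute coefficient sum $2^{O(M)}$, that is at least $1$ for value 1 and at most $-1$ for value 0.

**Step 4: the layers.** Write $ht(v)$ for the height of $v$, and let $H_l=\min\{lm,h\}$. We use the layers up to the first one with $H_l=h$, and give the others zero weights. We maintain three affine functions of $\mathbf x^{(l)}(v)$, each with absolute coefficient sum at most a fixed $V=2^{O(M)}$:

- the indicators $\mathbb 1[ht(v)\ge H_l]$ and $\mathbb 1[ht(v)>H_l]$;
- a function $\rho_l(v)$ that, when $ht(v)=H_l$, is at least $1$ for value 1 and at most $-1$ for value 0.

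Note that $|\rho_l|\le V$ at all nodes. For $l=0$, the labels supply these three functions. Now let $l\ge1$ and $H=H_{l-1}$.

Layer $l$ contains a delay line

$$
z_0(v)=\tanh\big(\mathbb 1[ht(v)\ge H]\big),\qquad z_i(v)=\tanh\Big(\frac18\sum_cz_{i-1}(c)\Big),\quad1\le i\le m+1 .
$$

On a perfect binary tree, $z_i(v)=\gamma_i\mathbb 1[ht(v)\ge H+i]$ for constants $\gamma_i\ge8^{-i-1}$. This provides the two new indicators.

For each grid point $(s,w)$, the layer also contains three units:

$$
\begin{aligned}
o(v)&=\tanh\big(\operatorname{artanh}\tfrac12\big)=\tfrac12,\\
\alpha(v)&=\tanh\Big(3K\big(\rho_{l-1}(v)-(V+1)\mathbb 1[ht(v)\ne H]\big)\Big),\\
x(v)&=\tanh\Big(\mathbb 1[ht(v)>H]\operatorname{artanh}s+w\sum_c\big(x(c)+s\,(\tfrac12\alpha(c)+o(c))\big)\Big).
\end{aligned}
$$

All these units have the form (1).

Let $a(v)$ be 1 if $v$ has height $H$ and value 1, and 0 otherwise. Then $|\frac12\alpha(v)+o(v)-a(v)|\le e^{-6K}\le256^{-K}$.

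If $\frac12\alpha+o$ were exactly $a$, then $x$ would vanish at heights up to $H$. Above height $H$, it would equal the function (B.3) of the formula cut at height $H$. Since $2w+2ws\le1$, induction on the height shows that the actual $x(v)$ is within $256^{-K}$ of this ideal value. Step 3 now provides $\rho_l$. Its coefficients do not depend on $V$, so one value of $V$ serves all layers.

Every row and column of $\hat{\mathbf W}^{(l)}$ has absolute sum at most $1/8$. Hence $\|\hat{\mathbf W}^{(l)}\|_p\le1/8$ for all $p$. The rows of $\mathbf W^{(l)}$ have absolute sums $O(KV^2)=2^{O(M)}$. The width is $3K^2+m+2=O(M^2)$, and the last $\rho_l$ is the readout. This proves Theorem 2. ■

**Random blocks (Remark 1).** Divide $[0,\varrho]^2$ into $64K^4$ squares of side $\varrho/(8K^2)$. Draw $O(K^4\log(KL/\delta))$ uniform pairs $(s,w)$ per layer. With probability at least $1-\delta$, each square receives a sample in each layer.

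By the Markov brothers' inequality, each partial derivative of $\Pi$ is at most $(2K^2/\varrho)\sup|\Pi|$ in absolute value on $[0,\varrho]^2$. Hence $\sup|\Pi|$ is at most twice the maximum of $|\Pi|$ over the samples. By the Hahn–Banach theorem, the functional of Step 3 can be written with weights on the samples, at twice the absolute sum. The rest of the proof is unchanged.

## Appendix C. Proof of Theorem 3

We use two standard facts about an $N\times m$ matrix $\mathbf G$ with independent standard normal entries. The first is the tail bound [6]

$$
\Pr\big(\|\mathbf G\|_2>\sqrt N+\sqrt m+t\big)\le e^{-t^2/2}. \tag{C.1}
$$

The second is the conditioning argument used in [4].

**Lemma 1.** *Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_q$ be vectors such that each $\boldsymbol\phi_i$ is a measurable function of $\mathbf G\boldsymbol\phi_1,\dots,\mathbf G\boldsymbol\phi_{i-1}$. Then there are a standard Gaussian $N\times q$ matrix $\mathbf Z$ and a random linear isometry $\iota$ from their span into $\mathbb R^q$ such that $\mathbf G\boldsymbol\phi=\mathbf Z\,\iota(\boldsymbol\phi)$ on the span.*

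*Proof.* Add independent columns to $\mathbf G$, if needed, so that $m\ge q$. Apply the Gram–Schmidt process to obtain $\mathbf e_1,\dots,\mathbf e_q$. When $\boldsymbol\phi_i$ adds no new direction, choose a new orthogonal unit vector by a fixed rule.

Each $\mathbf e_i$ is determined by $\mathbf G\mathbf e_1,\dots,\mathbf G\mathbf e_{i-1}$. By induction, conditionally on these vectors, $\mathbf G$ is standard Gaussian on the orthogonal complement of $\mathbf e_1,\dots,\mathbf e_{i-1}$. Take $\mathbf Z=(\mathbf G\mathbf e_1,\dots,\mathbf G\mathbf e_q)$, and let $\iota$ give the coordinates in this basis. ■

**A small value of $\Gamma$.** Fix $l$ and condition on $\mathbf W^{(l)}$, $\mathbf b^{(l)}$ and the lower layers. The trees $A_J$ and $B_J$ have at most $q=5J+2$ distinct proper sub-trees. Their states in layer $l$, ordered by height, satisfy the hypothesis of Lemma 1 for $\mathbf G=\sqrt N\hat{\mathbf W}^{(l)}/g$. Writing $\mathbf Z_i$ for the rows of $\mathbf Z$, the Cauchy–Schwarz inequality gives, for all $j<J$,

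$$
\|\boldsymbol\xi\circ\boldsymbol\xi\|_2\le\frac{g^2}N\Big(\sum_{i=1}^N\|\mathbf Z_i\|_2^4\Big)^{1/2}(d^l_j)^2 .
$$

We have $\mathbb E\|\mathbf Z_i\|_2^4=q(q+2)\le(4h)^2$. By Markov's inequality and a union bound over the layers, with probability at least $1-\delta$ condition (A.2) holds with

$$
\Gamma=h\sqrt{L/(\delta N)},\qquad\text{so that}\qquad U=2h\sqrt{L/\delta}.
$$

In particular, $U$ does not depend on $N$.

**The first bound.** Since $\Gamma\sqrt N\ge1$, equations (A.4) and (A.7) bound the root-mean-square distances by $3\tau(J-1-J_L)$. Here $J_L=(L-1)\log_2\log_2\Omega+O(L\Lambda)$. This gives the first term in the minimum.

**The second bound.** Let $\theta=0.95$. We claim that

$$
D^l_j,\ E^l_j\le U_l\,\theta^j,\qquad U_l=U(200\Omega)^{l-1}.
$$

For $l=1$ this follows from (A.3). For $l>1$, (A.3) gives

$$
D^l_j\le U\kappa^j+\frac{3\Omega U_{l-1}\theta^j}{\theta-\kappa}\le151\,\Omega U_{l-1}\theta^j,
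$$

and then $E^l_j\le154\,\Omega U_{l-1}\theta^j$.

Now redefine $J_l=T_0'+(l-1)T'$, where the integers $T_0'=O(\Lambda)$ and $T'=O(\log\Omega)$ satisfy

$$
U\theta^{T_0'}\le1/4,\qquad 200\,\Omega\,\theta^{T'}\le1,\qquad T'\ge T_1 .
$$

The claim gives $D^l_{J_l}\le1/4$, which replaces (A.6). Moreover, $J_l\ge J_{l-1}+T_1$, so (A.5) still applies. The proof of (A.4) therefore goes through with $J_L=O(\Lambda+L\log\Omega)$. This gives the second term. ■

## Appendix D. Proof of Theorem 4

The proof has two mechanisms. A recursive layer turns a separation between children into a small separation between their parents. A bounded number of further layers then enlarges it to a fixed size.

Write $\langle\mathbf x,\mathbf y\rangle=\mathbf x\cdot\mathbf y/N$, and define

$$
\boldsymbol\phi^l(\mathbf t)=\Big(\frac{\omega}{\sqrt N}\,\mathbf x^{(l-1)}(\mathbf t),\ \ \beta,\ \ \frac g{\sqrt N}\sum_c\mathbf x^{(l)}(c)\Big).
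$$

Here $c$ runs over the children of the root, and for $l=1$ the first block is $\omega\mathbf u$. Then $\beta^2\le\|\boldsymbol\phi^l\|_2^2\le\bar q$, and $\mathbf x^{(l)}(\mathbf t)=\tanh(\mathbf G^l\boldsymbol\phi^l(\mathbf t))$ for a standard Gaussian matrix $\mathbf G^l$.

For a fixed vector $\boldsymbol\phi$, let $\Psi(\boldsymbol\phi)=\tanh(\boldsymbol\zeta\cdot\boldsymbol\phi)$. We view it as an element of $L^2$ of an auxiliary standard Gaussian vector $\boldsymbol\zeta$. Since $\boldsymbol\phi^l$ itself depends on $\mathbf G^l$, the following concentration statement needs an argument.

**Lemma 2.** *For each $\eta>0$ there is $C_\eta$ with the following property. If $N\ge C_\eta\log(2SL/\delta)$, then with probability at least $1-\delta$, for all $l$ and all $\mathbf t,\mathbf s\in\mathcal T$,*

$$
k\|\hat{\mathbf W}^{(l)}\|_2\le\sigma:=\frac{1+2kg}2,\qquad
\Big|\langle\mathbf x^{(l)}(\mathbf t),\mathbf x^{(l)}(\mathbf s)\rangle-\mathbb E_{\boldsymbol\zeta}\,\Psi(\boldsymbol\phi^l(\mathbf t))\Psi(\boldsymbol\phi^l(\mathbf s))\Big|\le\eta .
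$$

*Proof.* By (C.1), the norm bound fails in a given layer with probability at most $e^{-cN}$.

Fix $l,\mathbf t,\mathbf s$ and condition on the lower layers. Recompute layer $l$ with its states at depth $d$ set to zero, keeping the true inputs from layer $l-1$. Under the norm bound, this changes the root states (in $|\cdot|$) and the vectors $\boldsymbol\phi^l$ (in $\|\cdot\|_2$) by at most $\sigma^{d-1}$. Choose $d$ with $4\sigma^{d-1}\le\eta/2$. It then suffices to prove the estimate, with error $\eta/2$, for the truncated computation.

That computation applies $\mathbf G^l$ successively to at most $q=2k^d$ vectors. By Lemma 1, the two truncated root states are $\tanh(\mathbf Z\mathbf a)$ and $\tanh(\mathbf Z\mathbf a')$. The vectors $\mathbf a,\mathbf a'\in\mathbb R^q$ have the same Gram matrix as the two truncated vectors $\boldsymbol\phi^l$.

For fixed $\mathbf a$ and $\mathbf a'$, the product $\langle\tanh\mathbf Z\mathbf a,\tanh\mathbf Z\mathbf a'\rangle$ is a mean of $N$ independent variables in $[-1,1]$. When $\|\mathbf Z\|_2\le3\sqrt N$, both this mean and its expectation are 3-Lipschitz in each argument. Apply Hoeffding's inequality on a finite net of the ball of radius $\sqrt{\bar q}$ in $\mathbb R^q$, together with (C.1). The deviation is at most $\eta/2$ uniformly over the ball, except with probability $Ce^{-cN}$. Uniformity covers the random $\mathbf a$ and $\mathbf a'$.

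A union bound over $l,\mathbf t,\mathbf s$ completes the proof. ■

**Lemma 3.** *There are $\alpha_0\in(0,\beta]$ and $\lambda>1$ such that, for all vectors of squared norm at most $\bar q$,*

$$
\omega\operatorname{dist}\big(\Psi(\boldsymbol\phi'),\mathbb R\Psi(\boldsymbol\phi)\big)\ge\lambda\min\{\operatorname{dist}(\boldsymbol\phi',\mathbb R\boldsymbol\phi),\alpha_0\}.
$$

*Proof.* Let $a$ be the minimum on the right. On an enlarged probability space, write $\boldsymbol\zeta\cdot\boldsymbol\phi'=Y+aZ$, with $Z$ standard normal and independent of $(Y,\boldsymbol\zeta\cdot\boldsymbol\phi)$. The squared distance on the left is at least

$$
\mathbb E\operatorname{Var}_Z\tanh(Y+aZ)\ \ge\ \mathbb E\big(\mathbb E_Z[Z\tanh(Y+aZ)]\big)^2\ =\ a^2\,\mathbb E\big(\mathbb E_Z\tanh'(Y+aZ)\big)^2 .
$$

Since $|\tanh''|\le1$, the variable $\mathbb E_Z\tanh'(Y+aZ)$ is within $2a$ of $\tanh'(Y+aZ)$ in $L^2$. The latter has norm at least $\sqrt\chi/\omega$, because $\tanh'$ decreases with the absolute value of its argument. Choose $\alpha_0$ so small that $\lambda=\sqrt\chi-2\omega\alpha_0>1$. ■

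**Lemma 4.** *There is $\gamma>0$ with the following property. Take at most $2k+1$ vectors $\boldsymbol\phi_i$ with squared norms in $[\beta^2,\bar q]$, and suppose that $\operatorname{dist}(\boldsymbol\phi_i,\mathbb R\boldsymbol\phi_j)\ge\alpha_0$ for $i\ne j$. Then, for all real $m_i$,*

$$
\Big\|\sum_im_i\Psi(\boldsymbol\phi_i)\Big\|_{L^2}\ge\gamma\max_i|m_i| .
$$

*Proof.* Let $d=2k+1$. The normalized Hermite coefficient of degree $d$ of $\tanh(sZ)$ is

$$
a(s)=\frac{s^d}{\sqrt{d!}}\,\mathbb E\tanh^{(d)}(sZ)=\frac{(-1)^ks^d}{2\pi\sqrt{d!}}\int\xi^{2k}\frac{\pi\xi}{\sinh(\pi\xi/2)}\,e^{-s^2\xi^2/2}\,d\xi,
$$

where we used the Fourier transform of $\tanh'$. Hence $|a(s)|\ge a_*>0$ on $[\beta,\sqrt{\bar q}]$.

Let $\mathbf e_i=\boldsymbol\phi_i/\|\boldsymbol\phi_i\|_2$. Projection onto the Hermite polynomials of degree $d$ bounds the required norm from below by the norm of the tensor $\sum_im_i\,a(\|\boldsymbol\phi_i\|_2)\,\mathbf e_i^{\otimes d}$.

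Fix $i$. For each $j\ne i$, choose a unit vector $\mathbf p_j\perp\mathbf e_j$ with $\mathbf p_j\cdot\mathbf e_i\ge\alpha_0/\sqrt{\bar q}$. Pair the tensor with the product of the $\mathbf p_j$, padded to order $d$ by copies of $\mathbf e_i$. Only term $i$ survives. Thus $\gamma=a_*(\alpha_0/\sqrt{\bar q})^{2k}$ works. ■

**Growth along the layers.** We work on the event of Lemma 2. Let $\alpha^l(\mathbf t,\mathbf s)$ be the smaller of $\operatorname{dist}(\boldsymbol\phi^l(\mathbf t),\mathbb R\boldsymbol\phi^l(\mathbf s))$ and the same distance with the two trees exchanged. The two vectors share the coordinate $\beta$. Their difference therefore makes with each of them an angle whose sine is at least $\beta/\sqrt{\bar q}$, and

$$
\alpha^l(\mathbf t,\mathbf s)\ge\frac\beta{\sqrt{\bar q}}\,\|\boldsymbol\phi^l(\mathbf t)-\boldsymbol\phi^l(\mathbf s)\|_2 . \tag{D.1}
$$

Projecting $\boldsymbol\phi^{l+1}$ onto its first block shows that $\alpha^{l+1}(\mathbf t,\mathbf s)$ is at least $\omega$ times the corresponding quantity for $\mathbf x^{(l)}(\mathbf t)$ and $\mathbf x^{(l)}(\mathbf s)$, in the norm $|\cdot|$.

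The distance from a vector to the line through another is a uniformly continuous function of their Gram matrix, as long as the norms stay bounded above and away from zero. Here $\|\Psi(\boldsymbol\phi^l)\|_{L^2}^2\ge\mathbb E\tanh^2(\beta Z)>0$. Lemmas 2 and 3 therefore give

$$
\alpha^{l+1}\ge\lambda\min\{\alpha^l,\alpha_0\}-\eta',
$$

where $\eta'\to0$ as $\eta\to0$.

Put

$$
\alpha_1=\min\Big\{\alpha_0,\ \frac{\beta\omega}{\sqrt{\bar q}},\ \frac{\beta g\gamma}{2\sqrt{\bar q}}\Big\}.
$$

Fix $\eta$ so small that $\eta'\le(\lambda-1)\alpha_1/2$ and $(2k+1)^2\eta\le3\gamma^2/4$. Two facts follow.

1. If $\alpha^l\ge\alpha_1$, then $\alpha^{l+1}\ge\frac{1+\lambda}2\min\{\alpha^l,\alpha_0\}$. Hence there is a constant $T$ such that $\alpha^{l'}\ge\alpha_0$ for all $l'\ge l+T$.
2. Suppose that at most $2k+1$ trees of $\mathcal T$ have pairwise $\alpha^l\ge\alpha_0$. By Lemmas 2 and 4, every non-trivial integer combination of their root states in layer $l$ has norm at least $\gamma/2$.

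**Induction on the height.** We claim that distinct $\mathbf t,\mathbf s\in\mathcal T$ of height at most $i$ satisfy $\alpha^l(\mathbf t,\mathbf s)\ge\alpha_0$ for all $l\ge1+(i+1)T$.

If their root labels differ, then $\alpha^1\ge\alpha_1$ by (D.1), and fact 1 proves the claim. This covers $i=0$.

Otherwise, the multisets of the isomorphism types of their children differ. The difference of the two sums of child states is then a non-trivial integer combination of the states of at most $2k$ distinct trees of height at most $i-1$. At layer $l=1+iT$, this combination has norm at least $\gamma/2$, by the induction hypothesis and fact 2. Hence $\|\boldsymbol\phi^l(\mathbf t)-\boldsymbol\phi^l(\mathbf s)\|_2\ge g\gamma/2$, and (D.1) gives $\alpha^l\ge\alpha_1$. Fact 1 completes the induction.

If $L\ge1+(h+1)T$, fact 2 applies in the last layer to any $2k+1$ or fewer distinct members of $\mathcal T$. This proves Theorem 4 with $c=\gamma/2$. ■
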